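# Dimension-free bounds for profiling the baseline hazard in proportional hazards mixed models with log-concave random effects

Claude

*Autonomous unpublished manuscript*

## Summary

In a proportional hazards mixed model, profiling the baseline hazard before integrating the random effects gives the integrated partial likelihood. Reversing the order gives the nonparametric profile likelihood. We compare the two for every right-censored dataset with time-fixed covariates. With $K$ failures and any number of normal random effects, the loglikelihoods differ by at most $\log(1/\gamma)+\frac12\log\{K(4+2\sigma^2)\}$. Here $\gamma$ is the ratio of the first to the average jump of the fitted cumulative hazard, and $\sigma^2$ is the largest variance of a linear predictor. If one scale factor is profiled inside the integral, the second term disappears and any log-concave random effects distribution is allowed. The proof yields an exact sampler for the partial likelihood posterior, at given variance components, with acceptance probability at least $\gamma$. A companion determinant identity bounds the product of all the efficiencies of the partial likelihood, relative to a baseline known up to scale. Finally, for a correctly specified log-concave model with finite follow-up and a gamma-distributed scale factor, we bound the predictive conditional Akaike information that could be saved by knowing the shape of the baseline. None of the bounds involves the number of random effects.

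*Some key words*: Conditional Akaike information; Effective degrees of freedom; Frailty; Partial likelihood; Profile likelihood; Rejection sampling.

## 1. Introduction

Cluster-specific inference from survival data involves two large sets of unknowns: the random effects, and the jumps of the cumulative baseline hazard. When clusters are small, both are about as numerous as the subjects. It is common to remove the second set by passing to the partial likelihood, and Donohue et al. (2011) base their conditional Akaike information on this step. Their theory requires the cluster size to be of larger order than the number of clusters. We ask what the step costs when the number, sizes and arrangement of the clusters are unrestricted.

Suppose that subject $j$ has hazard

$$\lambda_0(t)w_j,\qquad w_j=e^{\eta_j},\qquad \eta=U\theta\qquad (j=1,\ldots,N),\tag{1}$$

where $U$ is a time-fixed model matrix and $\theta$ stacks the fixed effects $\beta$ and the random effects $b$. The data $y$ consist of right-censored times $Y_j$ and failure indicators $\delta_j$. List the $K$ failing subjects as $j_1,\ldots,j_K$ in order of time, with ties in any order. Put $R_k=\{j:Y_j\ge Y_{j_k}\}$ and $S_k=\sum_{j\in R_k}w_j$. Give the cumulative baseline hazard a jump $\lambda_k>0$ at the $k$th failure, and write $\Lambda_k=\lambda_1+\cdots+\lambda_k$. Up to a constant, the conditional likelihood and its profile are

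$$L(\theta,\lambda)=\prod_{k=1}^K\lambda_kw_{j_k}e^{1-\lambda_kS_k},\qquad \max_\lambda L(\theta,\lambda)=\prod_{k=1}^K\frac{w_{j_k}}{S_k}=e^{pl(y\mid\theta)}.\tag{2}$$

Let $P$ be the distribution of $\theta$. We call $P$ log-concave if it has a log-concave density on an affine subspace. This covers normal random effects with any covariance matrix, and gamma frailties, with $\beta$ either fixed or given an independent log-concave prior. Two loglikelihoods are in use:

$$l_I=\log\int\max_\lambda L(\theta,\lambda)\,P(d\theta),\qquad l_P=\max_\lambda\log\int L(\theta,\lambda)\,P(d\theta).\tag{3}$$

The first is the integrated partial loglikelihood. It normalizes the partial likelihood posterior $P_{pl}(d\theta)=e^{pl(y\mid\theta)-l_I}P(d\theta)$ used by Sargent (1998), and its Laplace approximation leads to the penalized methods of Ripatti & Palmgren (2000). The second underlies nonparametric maximum likelihood (Vaida & Xu, 2000; Gamst et al., 2009) and the marginal information criterion of Xu et al. (2009).

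Since (3) interchanges an integral with a maximum over $K$ variables, one might expect $l_I-l_P$ to be of order $K$. Our main result, Theorem 2, shows that under right censoring the $K$ variables behave almost like one. That variable is the overall scale of the hazard, and profiling it alone gives

$$L_1(\theta,\lambda)=\max_{\zeta>0}L(\theta,\zeta\lambda)=K^K\prod_{k=1}^K\frac{\lambda_kw_{j_k}}{X},\qquad X=\sum_{k=1}^K\lambda_kS_k.\tag{4}$$

The combined effect of the other $K-1$ variables is governed by

$$\gamma(\lambda)=K\lambda_1/\Lambda_K.\tag{5}$$

At the Breslow estimate $\lambda_k=1/S_k$, this is the ratio of average to longest follow-up among the subjects in $R_1$, measured on the cumulative hazard scale and weighted by $w_j$.

The information lost by leaving the baseline unspecified has been of interest since Cox (1972). Efron (1977), Oakes (1977) and Jullum & Hjort (2019) calculate asymptotic efficiencies in fixed dimension. Kalbfleisch (1978) and Sinha et al. (2003) derive the partial likelihood from a diffuse prior on the baseline, and Kim (2006) and Miller (2021) give posterior limit theorems, again in fixed dimension. Therneau et al. (2003) connect penalized and nonparametric likelihood exactly for shared gamma frailty. Massa & Coolen (2024) treat proportionally many Gaussian covariates by methods from statistical mechanics. We know of no earlier finite-sample bound on $l_I-l_P$ that is free of the dimension of $\theta$.

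Sections 2–4 hold for every dataset with $K\ge1$, whether or not the model is true; Corollary 1 is the one asymptotic statement. Section 5 assumes the model and concerns prediction. All proofs are in the Appendix.

## 2. Effective degrees of freedom

Fix $\theta$ and take $\lambda_k=1/S_k$. Let $p_k$ be the vector with entries $w_jI(j\in R_k)/S_k$, and put $\mu=\sum_kp_k$. The negative Hessians of $pl$ and $\log L_1$ with respect to $\eta$, the latter with $\lambda$ held fixed, are

$$W^*=\mathrm{diag}(\mu)-\sum_kp_kp_k^{\mathrm T},\qquad W_0=\mathrm{diag}(\mu)-\mu\mu^{\mathrm T}/K.$$

For a positive semidefinite penalty matrix $A$, Donohue et al. (2011) define the effective degrees of freedom as

$$\rho=\mathrm{tr}\{U^{\mathrm T}W^*U(U^{\mathrm T}W^*U+A)^{-1}\}.$$

Let $\rho_0$ be the same expression with $W_0$ in place of $W^*$. Thus $\rho$ allows for $K$ baseline parameters and $\rho_0$ allows for one.

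**Theorem 1.** *For any data, any $\theta$, and any $U$ and $A$ such that $U^{\mathrm T}W^*U+A$ is nonsingular, let $\gamma$ be (5) at the Breslow estimate. Then*

$$\gamma\le\frac{\det(U^{\mathrm T}W^*U+A)}{\det(U^{\mathrm T}W_0U+A)}\le1,\qquad 0\le\rho_0-\rho\le\tfrac14\log(1/\gamma).\tag{6}$$

*The ratio of determinants equals $\gamma$ if $A=0$ and the columns of $U$, together with the constant, span all vectors indexed by $R_1$.*

For example, if $\gamma\ge1/4$, replacing $W^*$ by $W_0$ changes the degrees of freedom by less than 0·35, however many random effects there are. The theorem also bounds the classical efficiencies.

**Corollary 1.** *Consider independent, identically distributed observations from the Cox model, with bounded time-fixed covariates $x$ and conditionally independent censoring. Suppose that follow-up ends at $\tau$, that $\mathrm{pr}(Y\ge\tau)>0$, and that the partial likelihood information $I_C$ is nonsingular. Let $I_0$ be the efficient information for $\beta$ when $\lambda_0$ is known up to a constant factor. Then, for any number of covariates,*

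$$\frac{\det I_C}{\det I_0}\ge\frac{\mathrm{pr}(\delta=1)}{E(e^{\beta^{\mathrm T}x})\int_0^\tau\lambda_0(t)\,dt}.$$

If all subjects are followed to $\tau$ and no cumulative hazard exceeds one, the product of all the canonical efficiencies is therefore at least $1-e^{-1}$.

## 3. Profiling and integration

### 3·1. *Comparison of the likelihoods*

Theorem 1 compares Laplace approximations, which need not be accurate for small clusters. We now compare the integrals themselves. Define

$$l_S=\max_\lambda\log\int L_1(\theta,\lambda)\,P(d\theta),$$

so that $l_P\le l_S\le l_I$. For a sequence of jumps $\lambda$, put

$$a_k=\frac{\Lambda_{k-1}}{\lambda_k},\qquad \chi(a)=(a+1)\log(1+1/a),\qquad \kappa(\lambda)=\sum_{k=2}^K\{\chi(a_k)-\chi(k-1)\}.\tag{7}$$

**Theorem 2.** *Let $P$ be log-concave. For any data and any $U$, the maxima defining $l_P$ and $l_S$ are attained at nondecreasing sequences $\hat\lambda$ and $\tilde\lambda$, respectively, and*

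$$0\le l_I-l_S\le\kappa(\tilde\lambda)\le\log\{1/\gamma(\tilde\lambda)\},\tag{8}$$

$$0\le l_I-l_P\le\log\{1/\gamma(\hat\lambda)\}+\tfrac12\log\{K(4+2v)\}.\tag{9}$$

*Here $v$ is the variance of $\log S_1$ under $P_{pl}$. If $P$ is normal, then $v\le\max_j\mathrm{var}_P(\eta_j)$.*

*The bound $\kappa$ cannot be improved. For every strictly increasing $\lambda$, there are a dataset and a sequence of normal distributions $P$ along which $\tilde\lambda\to\lambda$, up to scale, and $l_I-l_S\to\kappa(\lambda)$.*

The term $\frac12\log K$ in (9) is the usual price of one parameter, and it is necessary. If all the $\eta_j$ equal a single $N(0,\sigma^2)$ variable, then $l_I-l_P\ge\frac12\log(K\sigma^2)-1/12$.

The value of $\gamma$ can be read from the fitted model. It can also be bounded in advance.

**Proposition 1.** *Suppose that $\eta$ is normal under $P$, that its means differ by at most $r_0$, and that its covariance matrix has nonnegative entries and row sums at most $\omega$. If at least $cN$ subjects are at risk at the last failure, then both $\hat\lambda$ and $\tilde\lambda$ satisfy*

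$$\log(1/\gamma)\le\log(1/c)+r_0+4\omega/c.$$

For a random intercept of variance $\sigma^2$ and clusters of size at most $n$, one may take $\omega=n\sigma^2$. The bound (8) is then independent of the number of clusters.

### 3·2. *Model choice and predicted random effects*

Suppose that a model and its parameters are chosen by maximizing $l_I$ minus any penalty, over log-concave candidates. Since $l_P\le l_I$ for every candidate, the choice also maximizes $l_P$ minus that penalty, to within the right-hand side of (9) evaluated at the choice.

Predictions can be compared as well. Let $P_{eb}(d\theta)=e^{-l_P}L(\theta,\hat\lambda)P(d\theta)$ be the empirical Bayes posterior used in nonparametric maximum likelihood.

**Corollary 2.** *Let $P$ be log-concave. For any data, $dP_{eb}/dP_{pl}\le\exp(l_I-l_P)$. The Mahalanobis distance $M$ between the two posterior means, computed with the covariance of $P_{pl}$, satisfies $M-\log(1+M)\le l_I-l_P$. If $b\sim N(0,D)$ independently of $\beta$, with $D$ nonsingular, then the posterior means of $b$ satisfy*

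$$\|\hat b_{eb}-\hat b_{pl}\|_D^2\le2(l_I-l_P),\qquad \|x\|_D^2=x^{\mathrm T}D^{-1}x.$$

The last norm sums over all the random effects, without division by their number.

## 4. Exact simulation

The risk sets couple all the clusters, so the integral defining $l_I$ does not factorize. It is usually handled by Laplace approximation or Markov chain methods; recent samplers include those of Tamano & Tomo (2025) and Ohigashi et al. (2026). The proof of Theorem 2 gives an exact method. It uses a tangent envelope, as in univariate log-concave rejection sampling (Gilks & Wild, 1992), but here one tangent suffices in $K-1$ dimensions.

Parameterize $\lambda$, up to scale, by $s_k=\log(\Lambda_k/\Lambda_{k-1})>0$ $(k=2,\ldots,K)$. Let $\tilde s_k$ and $a_k$ be computed from $\tilde\lambda$, and define

$$F(s)=\int L_1(\theta,\lambda)\,P(d\theta)\prod_{k=1}^K\frac{\Lambda_k}{\lambda_k},\qquad r(s)=\frac{F(s)}{F(\tilde s)}\exp\Big\{\sum_{k=2}^Ka_k(s_k-\tilde s_k)\Big\}.\tag{10}$$

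**Theorem 3.** *Let $P$ be log-concave, and draw $s_2,\ldots,s_K$ independently from exponential distributions with rates $a_2,\ldots,a_K$. For any data, $r(s)\le1$ and*

$$E\{r(s)\}=\exp\{l_I-l_S-\kappa(\tilde\lambda)\}\ge\gamma(\tilde\lambda).\tag{11}$$

*Accept $s$ with probability $r(s)$ and, on acceptance, draw $\theta$ from the distribution proportional to $L_1(\theta,\lambda)P(d\theta)$. Then $\theta$ has distribution $P_{pl}$. Moreover, $r(s)\exp\{l_S+\kappa(\tilde\lambda)\}$ is an unbiased estimator of $\exp(l_I)$, with squared coefficient of variation at most $1/\gamma(\tilde\lambda)-1$.*

For independent clusters, with $\beta$ and the variance components given, each proposal needs only low-dimensional integrals. Indeed,

$$L_1(\theta,\lambda)=\frac{K^Ke^{-K}}{\Gamma(K)}\int_{-\infty}^\infty L(\theta,e^x\lambda)\,dx,$$

and $L$ factorizes over clusters. Thus $F$ is a univariate integral of a product of within-cluster integrals. The final draw consists of one univariate log-concave variable $x$, followed by independent draws within clusters. Finding $\tilde s$ is a concave maximization. Under Proposition 1, the expected number of proposals is bounded uniformly in the sample size.

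## 5. Conditional Akaike information

We now compare the partial likelihood with an oracle who knows the true shape of the baseline. Assume (1), with $\theta\sim P$, conditionally independent failure times, and $\lambda_0=\zeta\lambda_*$. The scale factor $\zeta$ is independent of $\theta$ and has a gamma distribution with mean one and shape $\nu\in(0,\infty]$; $\nu=\infty$ means that $\zeta=1$. The censoring times are arbitrary constants $C_j\le\tau$. Random censoring independent of $\theta$, $\zeta$ and the failure times is covered by conditioning. The oracle knows $P$, $\nu$ and $\lambda_*$, and has posterior $P_y$ for $\theta$.

Let $y^0$ be a conditionally independent replicate with the same $\theta$ and its own independent copy of $\zeta$. For a rule assigning a distribution $Q(d\theta\mid y)$ to each dataset, define the predictive conditional Akaike information

$$\mathrm{cAI}(Q)=-2E\log\int e^{pl(y^0\mid\theta)}\,Q(d\theta\mid y),\tag{12}$$

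with $pl=0$ when there are no failures. If $\nu=\infty$ and $Q$ is a point mass at an estimator, this is the conditional profile Akaike information of Donohue et al. (2011), which adapts that of Vaida & Blanchard (2005).

Write $\Lambda_*(t)=\int_0^t\lambda_*$, and let KL denote Kullback–Leibler divergence. Put

$$H=\Lambda_*(\tau)\sum_jE(w_j),\qquad B=1+\tfrac12\log\max(H,1)-\tfrac12E\log(1+K/\nu).\tag{13}$$

**Theorem 4.** *In the model of this section, suppose that $P$ is log-concave and $H<\infty$. For any $U$:*

*(i) $E\{\mathrm{KL}(P_y\,\|\,P_{pl})\}\le B$.*

*(ii) If $P'_{pl}$ is the partial likelihood posterior from any working distribution $P'$, then every rule $Q$, including those available to the oracle, satisfies*

$$\mathrm{cAI}(P'_{pl})\le\mathrm{cAI}(Q)+4B+2\,\mathrm{KL}(P\,\|\,P').$$

*(iii) If $b\sim N(0,D)$ independently of $\beta$, with $D$ nonsingular, then every predictor $\check b(y)$ satisfies*

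$$E\|\hat b_{pl}-b\|_D^2\le E\|\check b-b\|_D^2+2B.$$

Part (ii) allows averaging over models and variance components. If $P'$ gives weight $\alpha$ to the true $P$, its last term is at most $2\log(1/\alpha)$.

For $\nu=\infty$ the oracle also knows the scale, and $B$ again has the size of a one-parameter penalty. For finite $\nu$, the two logarithms in (13) offset each other. For example, take $\nu=1$ and $N\Lambda_*(\tau)\ge1$. Let the $\eta_j$ be jointly normal, with mean zero, variances at most $\sigma^2$ and arbitrary correlations. Then

$$B\le1{\cdot}29+\frac{\sigma^2}4+\frac12\log\{1+\Lambda_*(\tau)e^{\sigma^2/2}\}+\frac1{2N}\sum_j\log\frac{\Lambda_*(\tau)}{\Lambda_*(C_j)}.\tag{14}$$

If $\sigma=\Lambda_*(\tau)=1$ and all $C_j=\tau$, then $B<2{\cdot}1$ for every sample size. Knowing the shape of the baseline then reduces the standardized mean squared error, summed over all the random effects, by less than 4·2.

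## 6. Discussion

The proofs depend on the nesting of the risk sets. Each subject's exposure is then a single cumulative hazard $\Lambda_k$, and the likelihood has a log-concave structure in $\theta$ and the $\log\Lambda_k$ jointly. Without nesting the conclusions can fail. Suppose that delayed entry makes every risk set a different singleton, and that the $\eta_j$ are independent standard normal. Then $l_I=0$, whereas $l_P=K\log\max_{u>0}E(uw_1e^{1-uw_1})$, which is a negative constant times $K$. Time-varying covariates are also outside our results.

Theorems 2–4 concern integration over the random effects. They do not show that the penalized partial likelihood mode is accurate for small clusters, and they do not remove the large-cluster condition needed by Donohue et al. (2011) for unbiasedness of their criterion. What they establish is that, for log-concave random effects and right censoring, eliminating the baseline hazard has an explicitly bounded cost at every cluster size.

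## Appendix

### *Results used*

We use three standard facts. First, a marginal of a log-concave function is log-concave (Prékopa, 1973).

Second, if the law of $\xi$ has a log-concave density with respect to $N(0,I)$, then $\mathrm{var}\{f(\xi)\}\le E\|\nabla f(\xi)\|^2$ for smooth $f$ (Brascamp & Lieb, 1976). Applying this to exponential tilts gives

$$\log E\exp\{t^{\mathrm T}(\xi-E\xi)\}\le\|t\|^2/2.\tag{A1}$$

Third, for probability measures $Q_1$ and $Q_2$,

$$E_{Q_1}f\le\mathrm{KL}(Q_1\,\|\,Q_2)+\log E_{Q_2}e^f.\tag{A2}$$

### *Proofs for § 2*

*Proof of Theorem 1.* Subjects outside $R_1$ contribute nothing. Number the others $1,\ldots,n$ so that each risk set is a final segment; the case $n=1$ is trivial. Put $T_j=\sum_{l\ge j}w_l$ and $\bar x_j=\sum_{l\ge j}w_lx_l/T_j$. The updating formula for a weighted sum of squares gives

$$\sum_{l\ge i}w_l(x_l-\bar x_i)^2=\sum_{j=i}^{n-1}w_j\frac{T_{j+1}}{T_j}(x_j-\bar x_{j+1})^2.$$

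Apply this to each $R_k$, multiply by $\lambda_k$ and sum. Since $\mu_j=w_j\sum_{k:j\in R_k}\lambda_k$,

$$x^{\mathrm T}W^*x=\sum_{j<n}\mu_j\frac{T_{j+1}}{T_j}(x_j-\bar x_{j+1})^2.$$

Both $W^*$ and $W_0$ annihilate constants, so we may set $x_n=0$. The map from $(x_j)_{j<n}$ to $(x_j-\bar x_{j+1})_{j<n}$ is then unit triangular. Using $\mu_n=w_n\Lambda_K$ and $\sum_j\mu_j=K$, the two restricted forms have determinants

$$\frac{w_n}{S_1}\prod_{j<n}\mu_j=\frac{\prod_{j\le n}\mu_j}{\Lambda_KS_1},\qquad \Big(1-\sum_{j<n}\frac{\mu_j}K\Big)\prod_{j<n}\mu_j=\frac{\prod_{j\le n}\mu_j}K.$$

Their ratio is $\gamma$. The first determinant is a form of the weighted spanning tree formula for Ferrers graphs (Ehrenborg & van Willigenburg, 2004).

Also, $W_0-W^*=\sum_k(p_k-\mu/K)(p_k-\mu/K)^{\mathrm T}$ is positive semidefinite. Simultaneous diagonalization therefore gives vectors $z_i$ and numbers $e_i\in(0,1]$ with

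$$U^{\mathrm T}W_0U=\sum_{i<n}z_iz_i^{\mathrm T},\qquad U^{\mathrm T}W^*U=\sum_{i<n}e_iz_iz_i^{\mathrm T},\qquad \prod_{i<n}e_i=\gamma.$$

Regard $\Omega=\sum_ie_iz_iz_i^{\mathrm T}+A$ and $\rho=\dim(\theta)-\mathrm{tr}(A\Omega^{-1})$ as functions of the $e_i$. Put $h_i=e_iz_i^{\mathrm T}\Omega^{-1}z_i\in[0,1]$. Since $0\le A\le\Omega-e_iz_iz_i^{\mathrm T}$,

$$\frac{\partial\log\det\Omega}{\partial\log e_i}=h_i,\qquad 0\le\frac{\partial\rho}{\partial\log e_i}=e_iz_i^{\mathrm T}\Omega^{-1}A\Omega^{-1}z_i\le h_i(1-h_i)\le\frac14.$$

Raising each $e_i$ to one proves (6). In the stated equality case the $z_i$ form a basis, so the ratio is $\prod_ie_i$. □

*Proof of Corollary 1.* Apply (6) at the true $\beta$, with $A=0$. The normalized observed information converges to $I_C$, and the Breslow estimate converges uniformly on $[0,\tau]$, in probability (Andersen & Gill, 1982). Writing $m=e^{\beta^{\mathrm T}x}\int_0^Y\lambda_0$, it follows that

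$$N^{-1}U^{\mathrm T}W_0U\to E(mxx^{\mathrm T})-E(mx)E(mx)^{\mathrm T}/E(m)=I_0.$$

Finally, $\gamma\ge K/(\Lambda_K\sum_{j\le N}w_j)$, which converges to the stated bound. □

### *Proofs for §§ 3 and 4*

*Proof of Theorems 2 and 3.*

*Step 1: the maximizers.* For each $\theta$, $L(\theta,\lambda)$ is at most one and tends to zero as $\|\log\lambda\|\to\infty$. The same holds for $L_1$ on the set $\lambda_1=1$. By dominated convergence, both maxima are attained.

The integrands and their derivatives in $\log\lambda$ are bounded, so we may differentiate under the integral. This gives

$$1/\hat\lambda_k=\hat E(S_k),\qquad 1/\tilde\lambda_k=K\tilde E(S_k/X),\tag{A3}$$

where the expectations refer to the distributions proportional to $L(\theta,\hat\lambda)P(d\theta)$ and $L_1(\theta,\tilde\lambda)P(d\theta)$. Since $S_k$ is nonincreasing in $k$, both sequences of jumps are nondecreasing.

For any nondecreasing $\lambda$ we have $a_k\le k-1$, and so $s_k=\log(1+1/a_k)\ge\log\{k/(k-1)\}$. Now $\chi(a_k)=s_k+s_k/(e^{s_k}-1)$, and the last term decreases in $s_k$. Hence

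$$\kappa(\lambda)\le\sum_{k=2}^K\Big(s_k-\log\frac k{k-1}\Big)=\log\{1/\gamma(\lambda)\}.\tag{A4}$$

We shall also use the telescoping identity

$$\sum_{k=2}^K\chi(k-1)=\log\{K^K/\Gamma(K)\}.\tag{A5}$$

*Step 2: an integral representation.* Put $x=\log\lambda_1$, so that $\log\Lambda_k=x+s_2+\cdots+s_k$ and $d\lambda=\prod_k\Lambda_k\,dx\,ds$. Since $1/S_k=\int_0^\infty e^{-\lambda_kS_k}d\lambda_k$,

$$e^{pl(y\mid\theta)}=\iint e^{-X}\prod_k(\Lambda_kw_{j_k})\,dx\,ds=\frac{\Gamma(K)}{K^K}\int L_1(\theta,\lambda)\prod_k\frac{\Lambda_k}{\lambda_k}\,ds.\tag{A6}$$

The second equality follows by integrating over $x$. In particular,

$$\int F(s)\,ds=K^Ke^{l_I}/\Gamma(K).\tag{A7}$$

*Step 3: log-concavity.* Let $k(j)$ be the last index with $j\in R_{k(j)}$. Because the risk sets are nested,

$$X=\sum_{j\in R_1}\exp(\eta_j+\log\Lambda_{k(j)}).$$

Thus $X$ and $\log X$ are convex in $(\theta,x,s)$, while $\log\prod_k(\Lambda_kw_{j_k})$ is linear. By Prékopa's theorem, both

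$$F(s)=K^K\int X^{-K}\prod_k(\Lambda_kw_{j_k})\,P(d\theta),\qquad G(x,s)=\int e^{K-X}\prod_k(\Lambda_kw_{j_k})\,P(d\theta)$$

are log-concave.

*Step 4: the tangent to $\log F$.* Since $\lambda_k/\Lambda_k=1-e^{-s_k}$, the point $\tilde s$ maximizes $F(s)\prod_{k\ge2}(1-e^{-s_k})$. Therefore

$$\frac{\partial\log F}{\partial s_k}(\tilde s)=-\frac1{e^{\tilde s_k}-1}=-a_k,\qquad F(\tilde s)=e^{l_S}\prod_{k\ge2}(1+a_k).$$

A concave function lies below its tangent, so $r(s)\le1$. By (A5) and (A7),

$$E\{r(s)\}=\frac{\int F(s)\,ds}{F(\tilde s)}\prod_{k\ge2}a_ke^{-a_k\tilde s_k}=\frac{K^K}{\Gamma(K)}\exp\Big\{l_I-l_S-\sum_{k\ge2}\chi(a_k)\Big\}=e^{l_I-l_S-\kappa(\tilde\lambda)}.$$

This expectation is at most one. Together with (A4) and $l_I\ge l_S$, that proves (8) and (11).

An accepted $s$ has density proportional to $F$. The resulting pair $(\theta,s)$ therefore has law proportional to $L_1\prod_k(\Lambda_k/\lambda_k)\,P(d\theta)\,ds$, whose $\theta$-marginal is $P_{pl}$ by (A6). The variance bound follows from $r^2\le r$. This proves Theorem 3.

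*Step 5: the tangent to $\log G$.* Now compute $a_k$ from $\hat\lambda$. At the maximizer of $G(x,s)\prod_{k\ge2}(1-e^{-s_k})$, the gradient of $\log G$ is $(0,-a_2,\ldots,-a_K)$. Integrating the tangent bound over $s$ gives, for every $x$,

$$\int G(x,s)\,ds\le\exp\Big\{l_P+\sum_{k\ge2}\chi(a_k)\Big\}.$$

By (A6), the left side is $e^{K+l_I}f(x)$. Here $f$ is the density of $\log\varepsilon-\log S_1$, where $\theta\sim P_{pl}$ and $\varepsilon$ is an independent unit exponential variable. Its variance is $v+\pi^2/6$.

A density with variance $v'$ has supremum at least $(12v')^{-1/2}$. Using (A5) and Stirling's bound $\Gamma(K)\ge(2\pi/K)^{1/2}K^Ke^{-K}$, we obtain

$$l_I-l_P\le\kappa(\hat\lambda)+\tfrac12\log\{K(\pi+6v/\pi)\}.$$

With (A4), this proves (9).

If $P$ is normal, write $\eta=E_P(\eta)+J\xi$ with $\xi$ standard normal. The gradient of $\log S_1$ in $\xi$ is a convex combination of the rows of $J$. As $pl$ is concave, the Brascamp–Lieb inequality gives $v\le\max_j\mathrm{var}_P(\eta_j)$.

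*Step 6: sharpness.* Take $K$ uncensored subjects failing in the order $1,\ldots,K$, with $\theta=\eta$. Given a strictly increasing $\lambda$, define $a_k$ by (7), set $a_1=a_{K+1}=0$, and put $c_k=a_k-a_{k+1}$. Then $\sum_kc_k=0$. Also $1+c_K>0$, and $1+c_k=\Lambda_k(1/\lambda_k-1/\lambda_{k+1})>0$ for $k<K$.

Let $P=N(nc,nI)$. Both $pl$ and $L_1$ depend only on contrasts, and $l_I-l_S$ is unchanged when $P$ is multiplied by a constant. We may therefore replace $P$ by the measure $\exp\{c^{\mathrm T}\eta-\|\eta\|^2/(2n)\}\,d\eta$ on the plane $\sum_k\eta_k=0$.

As $n\to\infty$, $F(s)$ increases to a constant multiple of

$$\int_{\mathbb R^K}\prod_kw_k^{c_k}\Lambda_kw_ke^{-\Lambda_kw_k}\,d\eta\ \propto\ \prod_k\Lambda_k^{-c_k}=\exp\Big(-\sum_{k\ge2}a_ks_k\Big),$$

where the $\Lambda_k$ now vary with $s$ and the $a_k$ are fixed. The objectives $F(s)\prod_{k\ge2}(1-e^{-s_k})$ are log-concave, and their limit has a unique maximizer, namely the given $\lambda$ up to scale. Hence the maximizers and maxima converge. The integrals (A7) converge monotonically. In the limit $r\equiv1$, so (11) gives $l_I-l_S\to\kappa(\lambda)$. □

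For the example following Theorem 2, $pl$ is constant and $L\le e^{pl}(X/K)^Ke^{K-X}$. The density of $\log X$ is at most $(2\pi\sigma^2)^{-1/2}$, so

$$e^{l_P-l_I}\le(2\pi\sigma^2)^{-1/2}\Gamma(K)e^KK^{-K}\le(K\sigma^2)^{-1/2}e^{1/12}.$$

*Proof of Proposition 1.* By monotonicity and (A3), $1/\gamma\le\lambda_K/\lambda_1=E_Q(S_1)/E_Q(S_K)$. Here $Q$ is proportional to $\exp\{\delta^{\mathrm T}\eta-\Psi(\eta)\}P$, with $\Psi=X$ for $\hat\lambda$ and $\Psi=(K+1)\log X$ for $\tilde\lambda$. In both cases $\Psi$ is convex. The entries of $E_Q\nabla\Psi$ are nonnegative and sum to at most $K+1\le2N$.

Let $\eta^0$ and $V$ be the mean and covariance of $\eta$ under $P$. Gaussian integration by parts gives

$$E_Q\eta=\eta^0+V(\delta-E_Q\nabla\Psi).$$

Thus $E_Q\eta_j\le\eta^0_j+\omega$, and (A1) gives $E_Q(S_1)\le N\exp(\max_j\eta_j^0+3\omega/2)$. Also $\sum_{j\in R_K}(E_Q\eta_j-\eta^0_j)\ge-2N\omega$, so Jensen's inequality gives $E_Q(S_K)\ge cN\exp(\min_j\eta^0_j-2\omega/c)$. Take the ratio. □

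*Proof of Corollary 2.* The density bound follows from $L\le e^{pl}$. It implies $\mathrm{KL}(P_{eb}\,\|\,P_{pl})\le l_I-l_P$.

A centred log-concave variable $Z$ satisfies $E(Z^3)\le2\{E(Z^2)\}^{3/2}$ (Bubeck & Eldan, 2019). Let $C(t)$ be the cumulant generating function of a standardized linear functional under $P_{pl}$. Applying the inequality to its tilts gives $C'''\le2(C'')^{3/2}$. Hence $C''(t)\le(1-t)^{-2}$ and $C(t)\le-t-\log(1-t)$ for $0\le t<1$. Choose the functional whose mean under $P_{eb}$ is $M$. By (A2),

$$\mathrm{KL}(P_{eb}\,\|\,P_{pl})\ge\sup_{0\le t<1}\{tM+t+\log(1-t)\}=M-\log(1+M).$$

In the normal case, the $b$-marginal of $P_{pl}$ has a log-concave density relative to $N(0,D)$, by Prékopa's theorem. Applying (A1) and (A2) to linear functions and optimizing gives, for any $Q$,

$$\|E_Qb-\hat b_{pl}\|_D^2\le2\,\mathrm{KL}(Q\,\|\,P_{pl}).\tag{A8}$$

Take $Q=P_{eb}$. □

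### *Proofs for § 5*

Let $\psi$ be the digamma function, and put

$$g(k)=\psi(k+1)-\log k,\qquad \phi(k)=kg(k),\qquad \ell(x,m)=x\log(x/m)-x+m.$$

The standard integral for $\psi$ gives $g(k)=\int_0^\infty e^{-kt}\varrho(t)\,dt$, where $\varrho(t)=1/t-1/(e^t-1)$ decreases from $1/2$ to $0$. Hence $\phi(k)=\int_0^\infty(1-e^{-kt})\{-\varrho'(t)\}\,dt$ is increasing, concave and at most $1/2$. Also $\int_0^1g=1$. The inequality $\psi(k+1)>\log(k+1/2)$ gives $g(k)\ge\frac12\log(1+1/k)$.

The next lemma says that the gamma distribution is extremal. Fradelizi et al. (2016) make a related comparison for the information content of a log-concave vector.

**Lemma A1.** *Let $Q_0$ be a finite log-concave measure, let $\log S$ be a convex function, and let $u>0$. Under the probability measure proportional to $e^{-uS}Q_0$, with $m=E(S)$, we have $E\{\ell(S,m)\}\le\phi(um)/u$.*

*Proof.* By Prékopa's theorem, $x\mapsto\log\int\exp(-e^xS)\,dQ_0$ is concave. Its slope at $\log u$ is $-um$, so

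$$E(e^{-tS})\le(1+t/u)^{-um}\qquad(t>0).$$

The right side is the Laplace transform of a gamma variable with shape $um$ and rate $u$. Next,

$$\ell(x,m)=\int_0^\infty\{e^{-tx}-e^{-tm}+t(x-m)e^{-tm}\}\,t^{-2}dt,$$

since both sides and their first derivatives vanish at $x=m$, and both second derivatives equal $1/x$. The integrand is nonnegative, so we may take expectations inside. Hence $E\{\ell(S,m)\}$ is at most its value for the gamma variable, which is $mg(um)$. □

*Proof of Theorem 4.* Work on the time scale $u=\Lambda_*(t)$. Let $S(u)$ be $\zeta$ times the sum of the $w_j$ over the subjects at risk at $u$. Let $m(u)$ be its conditional mean given the observed past.

Define a reference process with total failure intensity $m(u)$, in which the failing subject is drawn from the risk set with probability proportional to $w_j$. With failure times $u_1,\ldots,u_K$, the true and reference densities are

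$$f(y\mid\theta,\zeta)=e^{pl(y\mid\theta)}e^{-\int S}\prod_kS(u_k),\qquad f_0(y\mid\theta)=e^{pl(y\mid\theta)}q(y),$$

where $q(y)=e^{-\int m}\prod_km(u_k)$ does not involve $\theta$. Replacing the sum over failures by its compensator gives

$$E\log\frac{f(y\mid\theta,\zeta)}{f_0(y\mid\theta)}=E\int_0^{\Lambda_*(\tau)}\ell\{S(u),m(u)\}\,du,\tag{A9}$$

with integrand zero once the risk set is empty. This is the usual relation between divergence and filtering loss for point processes; see Atar & Weissman (2012). The calculation is legitimate because $E\int S=E\int m=E(K)$ and $S\log(S/m)\ge-m$.

Given the past at time $u$, the posterior of $(\theta,\log\zeta)$ is proportional to $e^{-uS(u)}$ times a finite log-concave measure. That measure is the prior multiplied by the likelihood factors of the subjects who have left the risk set. By Lemma A1, Jensen's inequality and $E\{m(u)\}\le\sum_jE(w_j)$, expression (A9) is at most

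$$\int_0^{\Lambda_*(\tau)}\phi\Big\{u\sum_jE(w_j)\Big\}\frac{du}u=\int_0^Hg(k)\,dk\le1+\tfrac12\log\max(H,1).$$

For $\nu<\infty$, the conditional distribution of $\zeta$ given $(\theta,y)$ is gamma with shape $\nu+K$. The logarithm of a gamma variable with shape $k$ has entropy $h(k)=\log\Gamma(k)-k\psi(k)+k$, whatever its rate, and $h(k)-h(k+1)=g(k)$. Writing $f(y\mid\theta)$ for the density with $\zeta$ integrated out, Bayes' formula gives

$$E\log\frac{f(y\mid\theta,\zeta)}{f(y\mid\theta)}=h(\nu)-E\{h(\nu+K)\}=E\sum_{k=0}^{K-1}g(\nu+k)\ge\tfrac12E\log(1+K/\nu).$$

For $\nu=\infty$ the left side is zero. Subtracting from (A9), we obtain

$$E\log\{f(y\mid\theta)/f_0(y\mid\theta)\}\le B.\tag{A10}$$

Under the joint law $P(d\theta)f_0(y\mid\theta)$, the conditional distribution of $\theta$ given $y$ is $P_{pl}$. The chain rule for divergence applied to (A10) proves (i).

For (ii), compare the true law of $(\theta,y,y^0)$ with the reference law $P'(d\theta)f_0(y\mid\theta)f_0(y^0\mid\theta)$. By (A10), their divergence is at most $2B+\mathrm{KL}(P\,\|\,P')$. Put $Z(Q)=\int e^{pl(y^0\mid\theta)}Q(d\theta\mid y)$. Under the reference law, $y^0$ given $y$ has density $Z(P'_{pl})q(y^0)$, so $Z(Q)/Z(P'_{pl})$ has mean one. Inequality (A2) gives

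$$E\log\{Z(Q)/Z(P'_{pl})\}\le2B+\mathrm{KL}(P\,\|\,P'),$$

which is (ii).

For (iii), the mean $b_y$ of $b$ under $P_y$ is the optimal predictor, and

$$E\|\hat b_{pl}-b\|_D^2=E\|b_y-b\|_D^2+E\|\hat b_{pl}-b_y\|_D^2.$$

By (A8) and (i), the last term is at most $2B$. □

*Proof of (14).* Put $x_j=\zeta w_j\Lambda_*(C_j)$. Given $(\theta,\zeta)$, $K$ is a sum of independent Bernoulli variables, with mean $\bar K=\sum_j(1-e^{-x_j})\ge\sum_jx_j/(1+x_j)$. Conditionally,

$$E\{1/(K+1)\}=\int_0^1E(t^K)\,dt\le\int_0^1e^{-\bar K(1-t)}\,dt\le1/\bar K.$$

Two applications of Jensen's inequality give

$$E\log(K+1)\ge\log N+N^{-1}\sum_jE\{\log x_j-\log(1+x_j)\}.$$

Now use $E\log\zeta>-0{\cdot}58$, $E\log(1+x_j)\le\log\{1+\Lambda_*(\tau)e^{\sigma^2/2}\}$ and $1\le H\le N\Lambda_*(\tau)e^{\sigma^2/2}$. □
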